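# Regret of Online Multi-Agent Forecasting from a Single Taylor Expansion

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the regret bound of Li et al. for the collaborative prediction unit (CoPU), which trains pairwise predictors by gradient descent and mixes them with exponential weights. The established proof derives a regret theorem for each of the two updates and then composes them. We treat both updates in one calculation, by differentiating a single potential with respect to the step size. Convexity bounds the first derivative by minus the instantaneous regret, and boundedness bounds the second derivative by a constant. One Taylor expansion and one sum then give the full theorem, with its last term reduced from $\eta$ to $\eta/8$. No result from online learning is invoked.**

***Index Terms*—Online multi-agent forecasting, regret analysis, exponential weights, potential function.**

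## I. Introduction

In a system of interacting agents, the future of one agent is often best predicted with the help of another. An online forecaster has to learn from the data stream both which partner is useful and how to use it. The CoPU of Li et al. [1] learns the former by a multiplicative update of graph weights and the latter by gradient descent. The main theorem of [1] states that, with $N$ agents and learning rate $\eta$, the average regret over $T$ iterations satisfies

$$
\mathrm R_T\le \frac{\log N}{\eta T}+\frac{C_\theta^2}{2\eta T}+\frac{\eta L^2}{2}+\eta, \tag{1}
$$

where $C_\theta$ bounds the parameters and $L$ bounds the gradients.

Previous proofs of (1) follow the two layers of the algorithm [1], [2]. They compare the mixture with one of its running predictors, and then compare that predictor with the best fixed one. However, the intermediate comparison can be avoided. To first order, the weight update supplies the *value* of that predictor's loss, and the gradient update supplies its *slope*. Value and slope together form a tangent plane, which lies below the loss of every fixed parameter.

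This observation leads to the following contributions.

- We prove (1) from the first two derivatives of one scalar function, with no separate regret analysis of either update.
- The proof holds for every $\eta>0$ and gives $\eta/8$ as the last term. It also makes exact the approximate treatment of a small initial parameter in [1].

Section II reviews earlier work, and Section III fixes the notation. Section IV recalls the CoPU and contains the whole proof. Section V examines the hypotheses, and Section VI concludes.

## II. Related Works

Two lines of research are relevant: 1) online ensembles and 2) potential-based analysis.

**Online ensembles.** The closest earlier work is that of Shen, Chen and Giannakis [2, Sec. 3.3], who obtain a bound of the form (1) for multi-kernel learning with the same two updates. The shortest previous route to (1) that we know adds the bound for online gradient descent [3] to the bound for exponential weights [4], [5]. This division into base regret and meta regret is customary for ensembles, from MetaGrad [6] to recent work [7]. Van der Hoeven, van Erven and Kotłowski [8] unify the two updates in another way, by expressing gradient descent as exponential weights with a Gaussian prior. Our proof needs neither the division nor distributions over parameters.

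**Potential-based analysis.** Both summands of our potential are classical. Bansal and Gupta [9] survey amortized proofs based on squared distances and other Bregman divergences, and we follow their format. Sums of an entropy term and a distance term also appear in the study of particle methods [10]. Bounding the second derivative of a log-partition function as a variance is the usual way to prove Hoeffding's lemma [11], and Taylor expansion of the exponential-weights potential is used, for example, in [12]. We claim none of these devices. Our contribution is to show that one such expansion accounts for both layers of the CoPU.

## III. Problem Formulation

The regret in [1] is defined for each agent separately, so we fix an agent $p$ and omit its index. At iteration $t$, each agent $q\in\{1,\dots,N\}$ forms a *collaborative pair* with $p$. The state $\mathbf x_t^q$ of this pair is computed from the recent measurements of the two agents. The forecaster outputs a prediction $\widehat{\mathbf x}_t$ of the future clip of $p$ and incurs the loss $\mathcal L_t(\widehat{\mathbf x}_t)$ against the ground truth. As in [1, Sec. IV-C], $\mathcal L_t$ is a convex function of the prediction. The data stream is otherwise arbitrary. Norms are Euclidean and logarithms are natural.

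## IV. Collaborative Prediction Unit

### A. Model design

Pair $q$ has a predictor with parameter $\theta_t^q$ and a normalized edge weight $w_t^q>0$, where $\sum_q w_t^q=1$. The CoPU outputs

$$
\widehat{\mathbf x}_t=\sum_{q=1}^N w_t^q\,h_{\theta_t^q}(\mathbf x_t^q).
$$

We write $f_t^q(\theta)=\mathcal L_t\big(h_\theta(\mathbf x_t^q)\big)$ for the loss of pair $q$ at parameter $\theta$, and $\ell_t^q=f_t^q(\theta_t^q)$ for the loss that it actually incurs.

### B. Optimization

Starting from $\theta_1^q=0$ and $w_1^q=1/N$, the unit is trained by

$$
\theta_{t+1}^q=\theta_t^q-\eta\nabla f_t^q(\theta_t^q),
\qquad
w_{t+1}^q=\frac{w_t^q\,e^{-\eta\ell_t^q}}{\sum_{j} w_t^j\,e^{-\eta\ell_t^j}}. \tag{2}
$$

These are the recursions analyzed in [1], where the pair index on $\theta_t$ is not displayed. Section V returns to this point and to the initialization.

### C. Theoretical interpretation

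The baseline is a fixed pair $k$ with a fixed parameter $\theta^*$. Both are arbitrary, so they may be the best choice in hindsight, denoted $(q^*,\theta^*)$ in [1]. The instantaneous and static regrets are

$$
r_t=\mathcal L_t(\widehat{\mathbf x}_t)-f_t^k(\theta^*),
\qquad
\mathrm R_T=\frac1T\sum_{t=1}^T r_t .
$$

We work under the two assumptions of [1].

**(AS1)** *Every $f_t^q$ is convex.*

**(AS2)** *The parameters $\theta_t^q$ and $\theta^*$ lie in the ball $\|\theta\|\le C_\theta$, on which $f_t^q\in[0,1]$ and $\|\nabla f_t^q\|\le L$.*

Boundedness of the iterates is part of AS2, as it is in the proof of [1, Lemma 1].

We measure the distance from the CoPU to the baseline by the potential

$$
\Phi_t=\log\frac1{w_t^k}+\frac12\|\theta_t^k-\theta^*\|^2\ \ge\ 0 .
$$

The following lemma shows that regret is paid for by a decrease of this potential.

**Lemma 1.** *Under AS1 and AS2, for every $\eta>0$ and every $t$,*

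$$
\Phi_{t+1}\le\Phi_t-\eta\,r_t+\frac{\eta^2}{2}\Big(L^2+\frac14\Big).
$$

*Proof.* Let $g=\nabla f_t^k(\theta_t^k)$. If the step (2) is taken with size $s$ in place of $\eta$, the potential becomes

$$
\varphi(s)=\log\frac{\sum_q w_t^q e^{-s\ell_t^q}}{w_t^k e^{-s\ell_t^k}}+\frac12\|\theta_t^k-sg-\theta^*\|^2 .
$$

Thus $\varphi(0)=\Phi_t$ and $\varphi(\eta)=\Phi_{t+1}$. Differentiating once gives

$$
\varphi'(0)=
\underbrace{\ell_t^k+\langle g,\theta^*-\theta_t^k\rangle}_{\le\, f_t^k(\theta^*)}
\;-\;
\underbrace{\textstyle\sum_q w_t^q\ell_t^q}_{\ge\,\mathcal L_t(\widehat{\mathbf x}_t)}
\ \le\ -r_t, \tag{3}
$$

by the convexity of $f_t^k$ and of $\mathcal L_t$, respectively.

Let $\mathbb E_s$ denote the average over $q$ with probabilities proportional to $w_t^q e^{-s\ell_t^q}$. Differentiating twice gives, for every $s$,

$$
\varphi''(s)=\|g\|^2+\mathbb E_s\big[(\ell_t^q)^2\big]-\big(\mathbb E_s[\ell_t^q]\big)^2\ \le\ L^2+\frac14 . \tag{4}
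$$

Here AS2 gives $\|g\|\le L$ and $(\ell_t^q)^2\le\ell_t^q$, and $m-m^2\le\frac14$ for $m=\mathbb E_s[\ell_t^q]$.

By Taylor's theorem, $\varphi(\eta)=\varphi(0)+\eta\varphi'(0)+\frac{\eta^2}{2}\varphi''(s)$ for some $s\in(0,\eta)$. Substituting (3) and (4) proves the lemma. ∎

**Theorem 1.** *Under AS1 and AS2, for every $\eta>0$ and $T\ge1$,*

$$
\mathrm R_T\le \frac{\log N}{\eta T}+\frac{C_\theta^2}{2\eta T}+\frac{\eta L^2}{2}+\frac{\eta}{8}. \tag{5}
$$

*In particular, (1) holds, and $\eta=c/\sqrt T$ with any constant $c>0$ gives $\mathrm R_T\le\mathcal O(1/\sqrt T)$.*

*Proof.* Summing Lemma 1 over $t=1,\dots,T$ yields

$$
0\le\Phi_{T+1}\le\Phi_1-\eta T\,\mathrm R_T+\frac{\eta^2T}{2}\Big(L^2+\frac14\Big).
$$

Since $\Phi_1\le\log N+C_\theta^2/2$, dividing by $\eta T$ gives (5). ∎

### D. Comparison with previous works

The proof in [1], and also its shortest textbook version [5], [9], has four components:

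1. a regret bound for gradient descent;
2. an estimate of the normalizer in (2);
3. a regret bound for exponential weights, built on that estimate;
4. a composition of the two regret bounds with Jensen's inequality.

The proof above is simpler in three aspects.

- **One comparison.** The mixture is compared directly with the fixed baseline in (3). The cumulative loss $\sum_t\ell_t^k$, around which the earlier proofs are organized, never appears, and there is only one telescoping sum.
- **One estimate.** The earlier proofs expand a squared distance for the parameters. Separately, they bound the normalizer by Hoeffding's lemma, or by $e^{-x}\le1-x+x^2$ followed by $1+x\le e^x$. Here the calculation that would prove Hoeffding's lemma alone, with one quadratic term added, handles the entire iteration.
- **One role for each hypothesis.** Convexity is used only for the slope (3). The bounds on losses and gradients are used only for the curvature (4). The quantities $\log N$ and $C_\theta^2/2$ enter only through $\Phi_1$.

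The constant $1/8$ is the classical one for exponential weights [5], and the two-layer proof also attains it if Hoeffding's lemma is imported. Here it requires no additional step.

## V. Model Analysis

The remarks below relate our hypotheses to those of [1], [2]. They are not needed for the proof.

**Effect of the initialization.** In [1], the initial parameter is taken to be very small and is then neglected. For an arbitrary $\theta_1^k$, our proof gives (5) with $\|\theta_1^k-\theta^*\|^2$ in place of $C_\theta^2$. The margin $7\eta/8$ between (1) and (5) absorbs the difference whenever

$$
\big(C_\theta+\|\theta_1^k\|\big)^2\le C_\theta^2+\tfrac74\eta^2T .
$$

Hence (1) holds exactly for every sufficiently small initial parameter.

**Effect of the loss.** The function $\varphi$ involves only the losses and the gradient at the current iterate. It is therefore smooth even if the loss is not, and $g$ may be any subgradient of norm at most $L$. If the losses lie in $[-1,1]$, as in [2], the variance in (4) is at most $1$. The last term of (5) then becomes $\eta/2$, which still implies (1).

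**Effect of parameter sharing.** We used the gradient recursion in (2) only for the pair $k$, and this is the recursion assumed in [1, Eq. (9)]. The other predictors may be produced in any way that keeps their losses in $[0,1]$. In particular, they may share the parameter $\theta_t^k$.

Some such condition is necessary, because (1) is false for a shared parameter that follows the *weighted average* of the gradients. To see this, take two agents with constant measurements $1$ and $-1$. For the first agent, let

$$
\mathbf x_t^1=1,\qquad \mathbf x_t^2=-1,\qquad h_\theta(x)=\theta x,\qquad \mathcal L_t(y)=\tfrac14(y-1)^2 .
$$

The two pair losses are $\frac14(\theta-1)^2$ and $\frac14(\theta+1)^2$. The second agent, whose target is $-1$, has the same two losses in the opposite order. At $\theta=0$ the losses are equal and the gradients cancel, so neither the weights nor the shared parameter ever move. AS1 and AS2 hold with $C_\theta=L=1$. Against $k=1$ and $\theta^*=1$, the first agent has $\mathrm R_T=1/4$ for every $T$, whereas the right side of (1) tends to zero for $\eta=1/\sqrt T$.

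## VI. Conclusion

We have proved the regret bound of the CoPU by viewing one training iteration as a function of its step size. Along the step, a single nonnegative potential has initial slope at most $-r_t$ and curvature at most $L^2+1/4$. These two facts give the main theorem of [1] under its own assumptions, with a smaller last term.
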